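\documentclass[12pt]{article}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}{\mathbf{I}}

\begin{document}

\title{The price of an unknown direction in follow-up replicability analysis of vector effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a follow-up study tests each selected feature in the direction favoured by a primary study, an unknown sign is known to cost nothing. We ask what an unknown direction costs when the effects are vectors in $\mathbb R^d$. For normal statistics we construct $r$-values, with critical values that do not grow with $d$, that control the false discovery rate or the family-wise error rate over claims that the two true effect vectors form an acute angle. We then determine the asymptotic price of such claims. Suppose that $k$ of $m$ features are followed up, and that a feature has parallel standardized effects $\mu$ and $\nu$, with $|\mu|^2>2\log m$. In every dimension $d\geq 2$, the scalar requirement $|\nu|^2>2\log k$ becomes
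$$\frac{2\log (m/k)}{|\mu|^2}+\frac{2\log k}{|\nu|^2}<1 .$$
The $r$-values attain this boundary for all selection rules, and for some rules no procedure can improve on it. We also find the sharp boundary under selection by the omnibus test. There the price vanishes once $|\mu|^2\geq \frac43\cdot 2\log m$.
\end{abstract}

\section{Introduction}

Suppose that a primary study estimates, for each of $m$ features, an effect on $d$ outcomes, and that some of the features are then examined in an independent follow-up study. In a multi-trait genome-wide association study (GWAS), the features are genetic variants and the outcomes are traits. The aim is to find the features whose effects point the same way in both studies. A variant that affects only the first trait in one population, and only an uncorrelated second trait in the other, should not be reported.

For $d=1$, Heller, Bogomolov, Benjamini and Sofer \cite{HBBS15} showed that the direction is free. The replicability procedures of \cite{BH13,HBB14}, applied to the one-sided $p$-values in the direction favoured by the primary study, control the directional false discovery rate (FDR) and family-wise error rate (FWER) with no factor of two. Here we ask whether the direction is still free when the primary study chooses a point on a sphere rather than a sign.

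The question has two versions, which coincide when $d=1$. A \emph{weak} claim says that the combination of outcomes chosen by the primary data has a positive effect in both studies. A \emph{strong} claim adds that the two true effect vectors form an acute angle. For the variant above, the weak claim is true whenever the noise happens to give the second trait the appropriate sign, which is about half the time. The strong claim is never true.

We show that weak claims remain free in every dimension: one-sided normal $p$-values can be compared with the scalar thresholds. For strong claims we give $r$-values that are valid for finite $m$ and that use the same formula for all $d\geq2$ (Theorems \ref{thm-FDR} and \ref{thm-FWER}). Strong claims, however, are not free. In the worst case over selection rules, a larger follow-up study is needed whatever procedure is used. The required factor is the same for every fixed $d\geq 2$, and our $r$-values attain it (Theorem \ref{thm-price}). If the features are known to be selected by the omnibus $\chi^2$ test, the price is smaller but not always zero, and we find it as well (Theorem \ref{thm-omnibus}).

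The results on free directions that followed \cite{HBBS15} concern scalar effects: see \cite{BH18} for two complete studies, and \cite{DSD25} for partial conjunctions of several studies. For vector effects the closest work is that of Ning et al.\ \cite{Ning21}, who compare four ways of replicating a multi-trait association, from weak to strong. We borrow their adjectives, but not their definitions. Inference on coordinates after selection by an aggregate test in a single study is developed in \cite{HMC19}. Pairs of vectors also arise in mediation analysis, where one tests, without selection, that their inner product is zero \cite{HaoSong23,Lin23} or that one of them is zero \cite{He26}. We know of no earlier error guarantee or lower bound for strong claims after selection.

The division of the level between the studies, the step-up form, and the use of stable selection rules are taken from \cite{BH13,HBB14}. Letting each study choose the direction in which the other is tested follows \cite{BH18}. Our tests combine a conditional and an unconditional error allowance, in the spirit of hybrid selective inference \cite{AKM24}, and maximize over a nuisance parameter, as in \cite{BB94}.

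\section{Notation}\label{sec-notation}

Feature $j\in\{1,\ldots,m\}$ has the statistics
$$X_j\sim N(\mu_j,I_d),\qquad Y_j\sim N(\nu_j,I_d)$$
in the primary and follow-up study, respectively. The two studies are independent. A selection rule maps $(X_1,\ldots,X_m)$ to a set $\mathcal R_1$ of size $R_1$, and $Y_j$ is observed for $j\in\mathcal R_1$. We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $z_b=\bar\Phi^{-1}(b)$.

A weak replicability claim for feature $j$ is true if
$$\ip{X_j}{\mu_j}>0\quad\text{and}\quad \ip{X_j}{\nu_j}>0 .$$
A strong replicability claim is true if, in addition,
$$\ip{\mu_j}{\nu_j}>0 .$$
For $d=1$ both are the directional claim of \cite{HBBS15}. We call two vectors with a nonpositive inner product a \emph{null pair}.

Fix one of the two types of claim. Let $\mathcal R_2\subseteq\mathcal R_1$ be the set of features for which a claim is made, $R$ its size, and $V$ the number of false claims. The error rates are
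$$FWER=\Pr(V>0),\qquad FDR=E\left(\frac{V}{\max(R,1)}\right).$$
We denote by $f_{00}$ the fraction of features with $\mu_j=\nu_j=0$.

\begin{remark}
Suppose study $i$ estimates an effect vector $B_{ij}$ by $\hat B_{ij}\sim N(B_{ij},\Sigma_j/n_i)$, with $\Sigma_j$ known and common to the studies. The model then holds for $\sqrt{n_i}\,\Sigma_j^{-1/2}\hat B_{ij}$, so $|\mu_j|^2$ and $|\nu_j|^2$ are proportional to the sample sizes. The inequality $\ip{\mu_j}{\nu_j}>0$ reads $B_{1j}^T\Sigma_j^{-1}B_{2j}>0$. It says that the composite trait with the largest standardized effect in the primary population has an effect of the same sign in the follow-up population. This statement is unchanged by invertible linear transformations of the traits.
\end{remark}

\section{FDR replicability from follow-up for vector effects}\label{sec-FDR}

Let $Z_1,Z_2$ be independent standard normal variables. For $0<b<1/2$ and $s,t\geq0$, define the bivariate normal probability
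\begin{equation}\label{eq-Psi}
\Psi_b(c;s,t)=\Pr(sZ_1+tZ_2\geq c,\ Z_2<z_b).
\end{equation}
Let $x,y$ be nonzero vectors at angle $\theta\in[0,\pi]$. The follow-up study is summarized by its one-sided $p$-value in the direction favoured by the primary study,
$$p_2(x,y)=\bar\Phi(|y|\cos\theta).$$
For weak claims, the role of the primary study $p$-value is played by
\begin{equation}\label{eq-pweak}
p_1(x,y;b)=(1-b)\,\bar\Phi(|x|\cos\theta).
\end{equation}
For strong claims with $d\geq2$, it is played by
\begin{equation}\label{eq-pstrong}
p_1(x,y;b)=\sup_{0\leq\phi\leq\pi/2}\Psi_b\big(\ip{x}{y};\ |y|\cos(\phi-\theta),\ |x|\sin\phi\big)
\end{equation}
if $\theta<\pi/2$, and by $p_1=1$ otherwise. For $d=1$ we always use (\ref{eq-pweak}).

We say that $(x,y)$ \emph{passes at} $(a,b)$ if $p_1(x,y;b)\leq a$ and $p_2(x,y)\leq b$. The function $p_1$ is continuous and nonincreasing in $b$, so a pair that passes continues to pass when $a$ or $b$ is increased.

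\subsection{Computation of the FDR $r$-values}\label{subsec-comp}

\begin{enumerate}
\item Data input: $m$, $\mathcal R_1$, and $(X_j,Y_j)$ for $j\in\mathcal R_1$.
\item Parameters input: the type of claim; a lower bound $l_{00}\in[0,1)$ on $f_{00}$; and the share $c_2\in(0,1)$ of the level given to the follow-up study. Put $c_1=(1-c_2)/(1-l_{00})$.
\item For $j\in\mathcal R_1$, let $e_j$ be the smallest $\tau\in(0,R_1/2]$ such that $(X_j,Y_j)$ passes at
$$\left(\frac{c_1\tau}{m},\ \frac{c_2\tau}{R_1}\right).$$
If there is no such $\tau$, let $e_j=\infty$.
\item The FDR $r$-value of feature $j\in\mathcal R_1$ is
$$r_j=\min\left\{1,\ \min_{i\in\mathcal R_1:\,e_i\geq e_j}\frac{e_i}{\mathrm{rank}(e_i)}\right\},$$
where tied values receive their largest rank.
\end{enumerate}

\subsection{The level $q$ FDR replicability procedure}\label{subsec-FDRproc}

\begin{enumerate}
\item Obtain the $r$-values from Section \ref{subsec-comp}.
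\item Make a claim of the chosen type for each feature in $\mathcal R_2=\{j\in\mathcal R_1:r_j\leq q\}$, and report its direction $X_j/|X_j|$.
\end{enumerate}

{\noindent\bf Definition (after \cite{HBB14}). }{\sl A selection rule is stable if, for each $j$ and each value of $(X_i)_{i\neq j}$, all the values of $X_j$ that lead to selecting $j$ lead to the same set $\mathcal R_1$.}

\medskip
Examples are selecting the features whose score exceeds a cut-off, and selecting the $k$ largest scores. The score may be any function of $X_j$, such as its norm, one coordinate, or its largest coordinate.

\begin{theorem}\label{thm-FDR}
Let $d\geq1$ and $0<q\leq1/2$. Assume that the selection rule is stable, that $l_{00}\leq f_{00}$, and that the features are independent within each study. Then, for either type of claim, the procedure above has $FDR\leq q$.
\end{theorem}

See Appendix \ref{app-FDR} for a proof. The main step is that, for orthogonal effects, $\ip{X_j}{Y_j}$ is conditionally a linear combination of just two standard normal variables, and selection can influence only one of them. The supremum in (\ref{eq-pstrong}) accounts for the unknown coefficients.

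For $d=1$ the procedure makes every claim that the procedure of \cite{HBBS15} makes, because the latter has no factor $1-b$ and uses the constant $(1-c_2)/\{1-l_{00}(1-c_2q)\}\leq c_1$.

For $d\geq2$ and $a<1/2$, a simple sufficient condition for passing at $(a,b)$ for a strong claim is
\begin{equation}\label{eq-angle}
\theta+\arcsin\frac{z_a}{|x|}+\arcsin\frac{z_b}{|y|}<\frac{\pi}{2},
\end{equation}
where $|x|>z_a$ and $|y|>z_b$ (Lemma \ref{lem-suff}). It says that the balls of radii $z_a$ and $z_b$ around $x$ and $y$ contain no null pair. These radii are one-sided univariate quantiles, whereas the radii of confidence balls grow like $\sqrt d$. As either norm tends to infinity, (\ref{eq-angle}) becomes the one-sided $z$-test of the other study in a known direction.

\section{FWER replicability from follow-up for vector effects}\label{sec-FWER}

In this section the selection rule need not be stable. We assume only that $R_1\leq k$, where $k$ is fixed in advance.

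\subsection{Computation of the FWER $r$-values}\label{subsec-compFWER}

Carry out Steps 1--3 of Section \ref{subsec-comp}, with $k$ in place of $R_1$ in Step 3. The FWER $r$-value of feature $j\in\mathcal R_1$ is $\min(1,e_j)$.

\subsection{The level $\alpha$ FWER replicability procedure}\label{subsec-FWERproc}

\begin{enumerate}
\item Obtain the $r$-values from Section \ref{subsec-compFWER}.
\item Make a claim of the chosen type for each selected feature whose $r$-value is at most $\alpha$, and report its direction $X_j/|X_j|$.
\end{enumerate}

\begin{theorem}\label{thm-FWER}
Let $d\geq1$, $0<\alpha,q\leq1/2$ and $l_{00}\leq f_{00}$. The following hold for either type of claim, any selection rule with $R_1\leq k$, and any dependence among the features within each study.
\begin{enumerate}
\item The procedure above has $FWER\leq\alpha$.
\item The procedure of Section \ref{subsec-FDRproc}, with $k$ in place of $R_1$ in the computation of $e_j$, has $FDR\leq q\sum_{i=1}^k1/i$.
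\end{enumerate}
\end{theorem}

See Appendix \ref{app-FWER} for a proof.

\section{The price of the direction}\label{sec-price}

We now ask how large the effects must be for a selected feature to be declared replicated. Fix $d$, $0<\beta<1$ and $0<q\leq1/2$. Let the features be independent, let $m\to\infty$, and put
$$k=\lfloor m^{\beta}\rfloor,\qquad L=\sqrt{2\log m}.$$
Fix $x,y\in\mathbb R^d$ with $\ip{x}{y}>0$. For a given selection rule and procedure, the \emph{miss probability} is
$$M_m(x,y)=\sup\Pr(j\in\mathcal R_1,\ j\notin\mathcal R_2).$$
The supremum is over $j$ and over all configurations of means with $(\mu_j,\nu_j)=(Lx,Ly)$.

A procedure is \emph{valid} for a selection rule if its FDR for strong claims is at most $q$ in every configuration. It may be any function of the data, and it may be tailored to the rule and to $(x,y)$. Our own procedures are run with $\alpha=q$, $l_{00}=0$ and a fixed $c_2$.

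The case of an exact replication is of particular interest:
\begin{equation}\label{eq-parallel}
x=\rho_1u,\qquad y=\rho_2u,\qquad |u|=1,\quad \rho_1,\rho_2>0 .
\end{equation}
Since $(X_j,Y_j)/L\to(x,y)$ in probability, our weak claims then have $M_m\to0$ in every dimension as soon as
\begin{equation}\label{eq-scalar}
\rho_1^2>1\quad\text{and}\quad\rho_2^2>\beta .
\end{equation}
These are the requirements for $d=1$.

\subsection{Arbitrary selection rules}

Define
$$\Delta(x,y)=\min_{\ip{x'}{y'}\leq0}\ \max\left\{|x-x'|^2+|y-y'|^2,\ \frac{|y-y'|^2}{\beta}\right\}.$$

\begin{theorem}\label{thm-price}
Let $d\geq1$.
\begin{enumerate}
\item If $\Delta(x,y)>1$, then for any selection rules with $R_1\leq k$, the procedures for strong claims in Sections \ref{subsec-FDRproc} and \ref{subsec-FWERproc} have $M_m(x,y)\to0$.
\item If $\Delta(x,y)<1$, there is a unit vector $v$ with the following property. When the $k$ features with the largest $\ip{X_j}{v}$ are selected, every sequence of valid procedures has $\liminf M_m(x,y)\geq1-q$.
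\item In the case (\ref{eq-parallel}), the condition $\Delta(x,y)>1$ is (\ref{eq-scalar}) if $d=1$. For every $d\geq2$ it is
\begin{equation}\label{eq-vector}
\rho_1^2>1\quad\text{and}\quad\frac{1-\beta}{\rho_1^2}+\frac{\beta}{\rho_2^2}<1 .
\end{equation}
\end{enumerate}
\end{theorem}

See Appendix \ref{app-price} for a proof. Comparing (\ref{eq-vector}) with (\ref{eq-scalar}), the follow-up sample size must be multiplied by
$$\frac{\rho_1^2}{\rho_1^2-1+\beta}.$$
This factor tends to $1$ as the primary study grows. It tends to $1/\beta$ as $\rho_1\downarrow1$, and then the follow-up study must be as large as if all $m$ features had been followed up. For $\beta=1/3$, which corresponds to following up a hundred features out of a million, and for $\rho_1^2=1.5$, the factor is $1.8$.

\subsection{Selection by the omnibus test}

The rule in item 2 selects on a single composite trait. Selection on $|X_j|$ favours no particular direction, and a procedure can exploit this.

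\begin{theorem}\label{thm-omnibus}
Let $d\geq2$, and let the $k$ features with the largest $|X_j|$ be selected. Assume (\ref{eq-parallel}) and (\ref{eq-scalar}), and put
$$\Gamma=\rho_1^2(\rho_1^2-1)-(\rho_1^2-\rho_2^2)\Big(\rho_2-\sqrt{\rho_2^2-\beta}\Big)^2 .$$
\begin{enumerate}
\item There is a procedure, not depending on $(x,y)$, that has $FWER\leq q$ for strong claims for every $m$, and has $M_m(x,y)\to0$ whenever $\Gamma>0$.
\item If $\Gamma<0$, every sequence of valid procedures has $\liminf M_m(x,y)\geq1-q$.
\item If $\rho_1^2\geq4/3$, then $\Gamma>0$ for all $\beta$ and all $\rho_2^2>\beta$. No smaller constant has this property.
\end{enumerate}
\end{theorem}

See Appendix \ref{app-omnibus} for a proof. Near the corner of the scalar region (\ref{eq-scalar}), $\Gamma$ approaches $-\beta(1-\beta)<0$, so the direction has a price even under this rule. It becomes free once the primary study is one third larger than the scalar minimum.

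\begin{remark}
The results of this section are first-order statements for fixed $d$, in the worst case over the other features. The $r$-values remain valid when $d$ is comparable to $\log m$ or larger, but we do not claim that they are optimal there. The procedure in item 1 of Theorem \ref{thm-omnibus} serves to locate the boundary, and it is conservative for finite $m$.
\end{remark}

\appendix

\section{Proof of Theorem \ref{thm-FDR}}\label{app-FDR}

We first prove an inequality for a single feature.

\begin{lemma}\label{lem-key}
Let $X\sim N(\mu,I_d)$ and $Y\sim N(\nu,I_d)$, and let $\mathcal A$ be an event such that $Y$ is independent of $(X,\I[\mathcal A])$. For either type of claim, and for $a>0$ and $0<b<1/2$,
\begin{equation}\label{eq-key}
\Pr\big(\mathcal A,\ (X,Y)\text{ passes at }(a,b),\ \text{the claim is false}\big)\leq a\,\I[\nu\neq0]+b\Pr(\mathcal A).
\end{equation}
\end{lemma}

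\begin{proof}
Let $F$ be the set of values of $X$ for which the claim is false. Let $\psi(x)$ be the probability that $(x,Y)$ passes, and put $g(x)=(\psi(x)-b)_+$. The left side of (\ref{eq-key}) is at most
$$b\Pr(\mathcal A)+E\big(g(X)\I[X\in F]\big).$$
If $\ip{x}{\nu}\leq0$, then $\Pr(p_2(x,Y)\leq b)\leq b$. Therefore
\begin{equation}\label{eq-support}
g(x)=0\quad\text{whenever}\quad\ip{x}{\nu}\leq0 .
\end{equation}
This settles the case $\nu=0$. Assume that $\nu\neq0$ and put $v=\nu/|\nu|$. The function $g$ does not depend on $\mu$. We write $E_{\mu_0}$ for expectation when the mean of $X$ is $\mu_0$, with $\nu$ held fixed. For $d=1$ it suffices to treat weak claims.

\emph{Step 1: for weak claims, $E_0\,g(X)\leq a$.} When $X$ has mean zero, the variable $\bar\Phi(\ip{X}{Y}/|Y|)$ is uniform given $Y$. Hence $E_0\psi(X)\leq a/(1-b)$. Since $\psi\leq1$, we have $g\leq(1-b)\psi$, and the bound follows.

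\emph{Step 2: for strong claims with $d\geq2$, $E_{\mu_0}\,g(X)\leq a$ for every $\mu_0$ orthogonal to $v$.} Let $X$ have mean $\mu_0$, and put
$$\xi=\ip{X}{v},\qquad W=X-\xi v,\qquad T=\ip{Y}{v},\qquad Z=\ip{Y}{W}/|W| .$$
Then $\xi$ is standard normal and independent of $W$, and $W\neq0$ almost surely. Given $X$, the unit vector $W/|W|$ is orthogonal to $v$ and hence to $\nu$. So, given $X$, the variables $Z\sim N(0,1)$ and $T\sim N(|\nu|,1)$ are independent. It follows that $\xi,Z,T,W$ are mutually independent. Moreover,
$$\ip{X}{Y}=T\xi+|W|Z .$$
By the symmetry of $\xi$, for every $c$,
$$\Pr\big(\ip{X}{Y}\geq c,\ Z<z_b\mid T,W\big)=\Psi_b(c;|T|,|W|).$$
The right side is continuous and nonincreasing in $c$. Thus the variable $U=\Psi_b(\ip{X}{Y};|T|,|W|)$ satisfies
\begin{equation}\label{eq-pivot}
\Pr(U\leq a,\ Z<z_b)\leq a .
\end{equation}

We next show that passing implies $U\leq a$, almost surely. Passing gives $\ip{X}{Y}\geq z_b|X|\geq z_b|W|$, and in particular $\theta<\pi/2$. Let $\phi\in[0,\pi/2]$ be the angle between $X$ and the line spanned by $v$. Then $|W|=|X|\sin\phi$. Decomposing $Y$ and $v$ along $X$ and orthogonally to it gives
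$$|T|\leq|Y|(\cos\theta\cos\phi+\sin\theta\sin\phi)=|Y|\cos(\phi-\theta).$$
For $s>0$,
$$\Psi_b(c;s,t)=\int_{-\infty}^{z_b}\bar\Phi\left(\frac{c-tz}{s}\right)\varphi(z)\,dz,$$
and this is nondecreasing in $s$ when $c\geq tz_b$. Hence $U\leq p_1(X,Y;b)\leq a$.

Since $\Pr(Z\geq z_b\mid X)=b$, we conclude that
$$g(X)\leq\Pr(U\leq a,\ Z<z_b\mid X).$$
Taking expectations and using (\ref{eq-pivot}) completes the step.

\emph{Step 3: general $\mu$.} Suppose first that the claim is strong, $d\geq2$, and $\ip{\mu}{\nu}\leq0$. Write $\mu=\mu_0+\gamma v$, with $\mu_0$ orthogonal to $v$ and $\gamma\leq0$. The ratio of the $N(\mu,I_d)$ density to the $N(\mu_0,I_d)$ density is $\exp(\gamma\ip{x}{v}-\gamma^2/2)$. By (\ref{eq-support}), it is at most one wherever $g>0$. So $E_\mu\, g(X)\leq E_{\mu_0}\,g(X)\leq a$.

In all other cases, $x\in F$ and $g(x)>0$ together imply $\ip{x}{\mu}\leq0$, again by (\ref{eq-support}). At such $x$, the ratio of the $N(\mu,I_d)$ density to the $N(0,I_d)$ density is $\exp(\ip{x}{\mu}-|\mu|^2/2)\leq1$. Therefore
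$$E_\mu\big(g(X)\I[X\in F]\big)\leq E_0\,g(X)\leq a,$$
by Step 1, or by Step 2 with $\mu_0=0$.
\end{proof}

We turn to the theorem. By Step 4 of Section \ref{subsec-comp}, the procedure has the step-up form of \cite{BH95}:
$$R=\max\big\{n\geq0:\#\{i\in\mathcal R_1:e_i\leq nq\}\geq n\big\},\qquad\mathcal R_2=\{i\in\mathcal R_1:e_i\leq Rq\}.$$
Let $V_j$ be the indicator of a false claim for feature $j$. Condition on $\mathcal D_j=(X_i,Y_i)_{i\neq j}$. If no value of $X_j$ leads to selecting $j$, then $V_j=0$. Otherwise, by stability, on the event $\mathcal A=\{j\in\mathcal R_1\}$ the set $\mathcal R_1$ is determined by $\mathcal D_j$. The same then holds for its size $k_j$, for the values $e_i$ with $i\in\mathcal R_1\setminus\{j\}$, and for
$$R^{(j)}=\max\big\{n\leq k_j:1+\#\{i\in\mathcal R_1\setminus\{j\}:e_i\leq nq\}\geq n\big\}.$$

If $j\in\mathcal R_2$, the counts in the last two displays agree for all $n\geq R$, so $R=R^{(j)}$. In that case $(X_j,Y_j)$ passes at $(c_1R^{(j)}q/m,\ c_2R^{(j)}q/k_j)$, and the second of these thresholds is below $1/2$. Lemma \ref{lem-key}, applied conditionally on $\mathcal D_j$, gives
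$$E\left(\frac{V_j}{\max(R,1)}\,\Big|\,\mathcal D_j\right)\leq\frac{c_1q}{m}\I[\nu_j\neq0]+c_2q\,E\left(\frac{\I[j\in\mathcal R_1]}{\max(R_1,1)}\,\Big|\,\mathcal D_j\right).$$
Taking expectations and summing over $j$,
$$FDR\leq c_1q(1-f_{00})+c_2q\leq(1-c_2)q+c_2q=q .$$

\begin{remark}
For strong claims with $d\geq2$, inequality (\ref{eq-key}) is sharp at every ratio of the two effect sizes. Fix $s,t>0$ and $0<a<\Psi_b(tz_b;s,t)$, and let $c_0>tz_b$ solve $\Psi_b(c_0;s,t)=a$. Take $\mu=ntu_1$ and $\nu=nsu_2$, with $u_1,u_2$ orthonormal. Put $Z_1=\ip{X}{u_2}$, $Z_2=\ip{Y}{u_1}$ and $N=sZ_1+tZ_2$. As $n\to\infty$ with the noise held fixed, $\ip{X}{Y}/n\to N$ and $\theta\to\pi/2$. Hence $p_2\to\bar\Phi(N/t)$, and $p_1\to\Psi_b(N;s,t)$ when $N>0$. For $\mathcal A=\{sZ_1>c_0-tz_b\}$, the left side of (\ref{eq-key}) therefore tends to
$$\Pr(\mathcal A,\ N\geq c_0)=\Pr(N\geq c_0,\ Z_2<z_b)+\Pr(\mathcal A,\ Z_2\geq z_b)=a+b\Pr(\mathcal A).$$
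\end{remark}

\section{Proof of Theorem \ref{thm-FWER}}\label{app-FWER}

For $0\leq\tau\leq k/2$, let $\mathcal B_j(\tau)$ be the event that $j\in\mathcal R_1$, that $e_j\leq\tau$, and that the claim for $j$ would be false. Since the studies are independent, Lemma \ref{lem-key} applies with $\mathcal A=\{j\in\mathcal R_1\}$. It gives
$$\Pr(\mathcal B_j(\tau))\leq\tau w_j,\qquad w_j=\frac{c_1}{m}\I[\nu_j\neq0]+\frac{c_2}{k}\Pr(j\in\mathcal R_1).$$
Because $R_1\leq k$, we have $\sum_jw_j\leq c_1(1-f_{00})+c_2\leq1$. Item 1 follows by taking $\tau=\alpha$ and summing over $j$.

For item 2 we argue as in \cite{BY01}. A claim for $j$ requires $e_j\leq Rq$, and $R\leq k$. So
$$\frac{V_j}{\max(R,1)}\leq\sum_{i=1}^k\frac1i\,\I\big[\mathcal B_j(iq)\setminus\mathcal B_j((i-1)q)\big].$$
Summing by parts, the expectation of the right side is
$$\sum_{i=1}^{k-1}\frac{\Pr(\mathcal B_j(iq))}{i(i+1)}+\frac{\Pr(\mathcal B_j(kq))}{k}\leq q\,w_j\sum_{i=1}^k\frac1i .$$
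Summing over $j$ completes the proof.

\section{Proof of Theorem \ref{thm-price}}\label{app-price}

We need a sufficient condition for passing, and a lower bound that applies to all procedures.

\begin{lemma}\label{lem-suff}
Let $d\geq2$ and $0<a,b<1/2$. The pair $(x,y)$ passes at $(a,b)$ for a strong claim in each of the following cases:
\begin{enumerate}
\item condition (\ref{eq-angle}) holds;
\item $a\leq b$, and no null pair $(x',y')$ satisfies both $|y-y'|\leq z_b$ and $|x-x'|^2+|y-y'|^2\leq2\log(1/a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\delta_1,\delta_2\geq0$ are such that no null pair has $|x-x'|\leq\delta_1$ and $|y-y'|\leq\delta_2$. Equivalently, $A_1=\delta_1/|x|$ and $A_2=\delta_2/|y|$ are less than one, and $\theta+\arcsin A_1+\arcsin A_2<\pi/2$. Then $\sin\theta<\cos(\arcsin A_1+\arcsin A_2)$, that is,
$$\sin\theta+A_1A_2<\sqrt{(1-A_1^2)(1-A_2^2)}.$$
Squaring gives $A_1^2+A_2^2+2A_1A_2\sin\theta<\cos^2\theta$. By the Cauchy--Schwarz inequality, for every $\phi$,
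$$A_1\cos(\phi-\theta)+A_2\sin\phi\leq\sqrt{A_1^2\cos^2\theta+(A_1\sin\theta+A_2)^2}<\cos\theta .$$
Multiplying by $|x||y|$, we obtain
\begin{equation}\label{eq-linear}
s\delta_1+t\delta_2<\ip{x}{y}\qquad\text{for }s=|y|\cos(\phi-\theta),\quad t=|x|\sin\phi .
\end{equation}

In both cases of the lemma we may take $(\delta_1,\delta_2)=(0,z_b)$; in case 2 this is because $z_b^2\leq2\log(1/b)\leq2\log(1/a)$. With $\phi=\pi/2$, this gives $p_2\leq b$.

Now fix $\phi\in[0,\pi/2]$, and consider the event $\{sZ_1+tZ_2\geq\ip{x}{y},\ Z_2<z_b\}$. In case 1, apply (\ref{eq-linear}) with $(\delta_1,\delta_2)=(z_a,z_b)$: the event forces $Z_1>z_a$. In case 2 the event forces $Z_1^2+Z_2^2>2\log(1/a)$, since otherwise (\ref{eq-linear}) would hold for $(\delta_1,\delta_2)=((Z_1)_+,(Z_2)_+)$. In both cases its probability is at most $a$, so $p_1\leq a$.
\end{proof}

\begin{lemma}\label{lem-lower}
Let the $k$ features with the largest $\sigma(X_j)$ be selected, where either $\sigma=\ip{\cdot}{v}$ for a unit vector $v$, or $\sigma=|\cdot|$ and $|x|>1$. Suppose that some null pair $(x',y')$ satisfies
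$$D:=|x-x'|^2+|y-y'|^2<\min\{1,\ \beta+h^2\},\qquad h=(\sigma(x)-\sigma(x'))_+ .$$
Then every sequence of valid procedures has $\liminf M_m(x,y)\geq1-q$. This holds even for procedures that observe all of $Y_1,\ldots,Y_m$.
\end{lemma}

\begin{proof}
We hide one replicating feature among null features that are few enough for it to be selected, but numerous enough to imitate it. Choose $\eta$ with $D<\eta<\min\{1,\beta+h^2\}$, and put $n=\lfloor m^\eta\rfloor$. Choose $\varepsilon>0$ and $x''$ such that
$$\eta<\beta+(h-\varepsilon)_+^2,\qquad\sigma(x'')\leq\sigma(x)-\varepsilon-1 .$$
For the norm, $x''=0$ will do when $\varepsilon$ is small.

Under $P_0$, the first $n$ features have means $(Lx',Ly')$ and the others have means $(Lx'',0)$. All strong claims are false under $P_0$, so validity gives $P_0(R>0)\leq q$. For $j\leq n$, let $P_j$ be obtained from $P_0$ by changing the means of feature $j$ to $(Lx,Ly)$.

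We first show that $j$ is selected under $P_j$. The score $\sigma$ is $1$-Lipschitz, and $\Pr(\chi^2_d\geq L^2w)=m^{-w+o(1)}$ for fixed $w\geq0$. So the expected number of $i\neq j$ with $\sigma(X_i)\geq L(\sigma(x)-\varepsilon)$ is at most
$$m^{\eta-(h-\varepsilon)_+^2+o(1)}+m^{o(1)}=o(k).$$
Also, $\sigma(X_j)\geq L(\sigma(x)-\varepsilon)$ with probability tending to one. By Markov's inequality, $P_j(j\in\mathcal R_1)\to1$, uniformly in $j\leq n$.

We next use the standard truncated second moment argument (see \cite{IS03}). Put $\delta=L\sqrt D$. We have $D>0$ because $\ip{x}{y}>0$, so $\delta\to\infty$. The likelihood ratio is $dP_j/dP_0=\exp(\delta N_j-\delta^2/2)$, where $N_1,\ldots,N_n$ are independent standard normal under $P_0$, and $N_j\sim N(\delta,1)$ under $P_j$. Let
$$\ell_j=\frac{dP_j}{dP_0}\,\I[N_j\leq\delta+\sqrt\delta\,],\qquad\bar\ell=\frac1n\sum_{j=1}^n\ell_j .$$
Under $P_0$, the mean of $\ell_j$ is at most one, and $0\leq\ell_j\leq\exp(\delta^2/2+\delta^{3/2})=m^{D+o(1)}$. Hence $\mathrm{Var}_{P_0}(\bar\ell)\leq m^{D-\eta+o(1)}\to0$, and
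$$\frac1n\sum_{j=1}^nP_j(R>0)\leq\bar\Phi(\sqrt\delta)+E_{P_0}\big(\bar\ell\,\I[R>0]\big)\leq q+o(1).$$
So for some $j\leq n$ we have $P_j(j\in\mathcal R_1,\ j\notin\mathcal R_2)\geq1-q-o(1)$.
\end{proof}

\emph{Item 3.} For $d=1$, take $u=1$. A null pair has $x'\leq0$ or $y'\leq0$, so $\Delta=\min\{\rho_1^2,\rho_2^2/\beta\}$.

Let $d\geq2$, and let $(x',y')$ be a null pair. If $\ip{x'}{u}\leq0$, then $|x-x'|\geq\rho_1$, and the pair $(0,y)$ does at least as well. Otherwise put $\lambda=|x'|$ and $\omega=\ip{x'}{u}/\lambda\in(0,1]$. Then
\begin{equation}\label{eq-geom}
|x-x'|^2=\rho_1^2+\lambda^2-2\rho_1\lambda\omega,\qquad|y-y'|\geq\rho_2\omega .
\end{equation}
Equality holds when $y'$ is the projection of $y$ on the hyperplane orthogonal to $x'$. Since $d\geq2$, all $\lambda>0$ and $\omega\in(0,1]$ occur. Minimizing over $\lambda$ gives
$$\Delta=\min_{0\leq\omega\leq1}\max\left\{\rho_1^2(1-\omega^2)+\rho_2^2\omega^2,\ \frac{\rho_2^2\omega^2}{\beta}\right\}.$$
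If $\rho_2\geq\rho_1$, the minimum is $\rho_1^2$. Otherwise the first term decreases in $\omega$, the second increases, and the minimum is where they cross. At that point $\omega^2=\beta\Delta/\rho_2^2$ and $1-\omega^2=(1-\beta)\Delta/\rho_1^2$. In both cases,
$$\frac1\Delta=\max\left\{\frac1{\rho_1^2},\ \frac{1-\beta}{\rho_1^2}+\frac{\beta}{\rho_2^2}\right\},$$
which proves item 3.

\emph{Item 1.} Put $a=c_1q/m$ and $b=c_2q/k$. Both procedures make a claim for any selected feature that passes at $(a,b)$. We have $2\log(1/a)/L^2\to1$ and $z_b^2/L^2\to\beta$, and $a\leq b$ for large $m$. Also, $(X_j,Y_j)/L\to(x,y)$ in probability.

For $d=1$, the formula for $\Delta$ above shows directly that the feature passes with probability tending to one. For $d\geq2$, note that $\sqrt\Delta$ is the distance to the set of null pairs in a norm, and so it is continuous. Thus, for some $\varepsilon>0$, we have $\Delta(X_j/L,Y_j/L)>1+\varepsilon$ with probability tending to one. On this event, for large $m$, case 2 of Lemma \ref{lem-suff} applies to $(X_j,Y_j)$. These probabilities do not depend on the other features, so $M_m\to0$.

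\emph{Item 2.} If $\Delta<1$, there is a null pair with $D<1$ and $|y-y'|^2<\beta$. Let $v$ be a unit vector with $\ip{x-x'}{v}=|x-x'|$. Then $h=|x-x'|$ and $D<\beta+h^2$, so Lemma \ref{lem-lower} applies.

\section{Proof of Theorem \ref{thm-omnibus}}\label{app-omnibus}

For a null pair $(x',y')$, put
$$J(x',y')=|x-x'|^2+|y-y'|^2-\min\big\{1,\ \beta+(|x|-|x'|)_+^2\big\}.$$
We first show that $\Gamma>0$ implies $J>0$ for all null pairs, and that $\Gamma<0$ implies $J<0$ for some null pair.

In the notation of (\ref{eq-geom}), let $D_0=\rho_1^2+\lambda^2-2\rho_1\lambda\omega+\rho_2^2\omega^2$. This is the least value of $|x-x'|^2+|y-y'|^2$ for the given $x'$. Put $\kappa=\rho_1\lambda/\rho_2$ and $\kappa_0=\rho_2-\sqrt{\rho_2^2-\beta}$. Completing the square in $\omega$ gives
\begin{align}
D_0&=\rho_1^2-\kappa^2(1-\rho_2^2/\rho_1^2)+(\rho_2\omega-\kappa)^2,\label{eq-D1}\\
D_0-(\rho_1-\lambda)^2&=\rho_2^2-(\rho_2-\kappa)^2+(\rho_2\omega-\kappa)^2.\label{eq-D2}
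\end{align}

Suppose that $J\leq0$ for some null pair. Then $|x-x'|\leq1<\rho_1$, so $\ip{x'}{u}>0$ and this notation applies. Expression (\ref{eq-D1}) is at most $1$, and expression (\ref{eq-D2}) is at most $\beta$. If $\kappa\geq\rho_2$, then (\ref{eq-D2}) is at least $\rho_2^2>\beta$, which is impossible. So $\kappa<\rho_2$, and (\ref{eq-D2}) gives $\kappa\leq\kappa_0$. By (\ref{eq-D1}),
$$\kappa^2(\rho_1^2-\rho_2^2)\geq\rho_1^2(\rho_1^2-1)>0 .$$
The same inequality then holds with $\kappa_0$ in place of $\kappa$, which means that $\Gamma\leq0$.

Conversely, suppose that $\Gamma<0$. Then $\rho_2<\rho_1$. Take $\kappa$ slightly smaller than $\kappa_0$, and set $\omega=\kappa/\rho_2<1$ and $\lambda=\kappa\rho_2/\rho_1<\rho_1$. Expression (\ref{eq-D1}) is then less than $1$, and expression (\ref{eq-D2}) is less than $\beta$. The null pair that attains $D_0$ has $J<0$.

\emph{Item 2.} Apply Lemma \ref{lem-lower} with $\sigma=|\cdot|$ to the null pair just found.

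\emph{Item 1.} Let $Q(t)=\Pr(\chi^2_{2d}\geq t)$, and let $G_\mu(t)$ be the probability that a $N(\mu,I_d)$ vector has norm at least $t$. Make a strong claim for $j\in\mathcal R_1$ if two conditions hold. First, the procedure of Section \ref{subsec-FWERproc} at level $q/2$ makes a weak claim for $j$. Second, for every null pair $(\mu',\nu')$,
\begin{equation}\label{eq-omni}
Q\big(|X_j-\mu'|^2+|Y_j-\nu'|^2\big)\leq\frac{q}{4m}+\frac{q}{4k}\,G_{\mu'}(|X_j|).
\end{equation}

Suppose that $(\mu_j,\nu_j)$ is a null pair, and condition on the other features. Up to ties, which have probability zero, $j$ is selected exactly when $|X_j|$ exceeds the $k$th largest of the other norms, say $t_j$. On this event $G_{\mu_j}(|X_j|)\leq G_{\mu_j}(t_j)$. At the true means, the left side of (\ref{eq-omni}) is uniform. So the conditional probability of a claim for $j$ is at most $q/(4m)+q\,G_{\mu_j}(t_j)/(4k)$. Since $E\,G_{\mu_j}(t_j)=\Pr(j\in\mathcal R_1)$, the expectations of these bounds sum to at most $q/2$. Any other false strong claim is also a false weak claim, and by Theorem \ref{thm-FWER} such a claim occurs with probability at most $q/2$. Thus $FWER\leq q$.

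Now let $\Gamma>0$ and $(\mu_j,\nu_j)=(Lx,Ly)$. By (\ref{eq-scalar}), the probability that $j$ is selected but receives no weak claim tends to zero. The function $J$ is positive on the closed set of null pairs. It is jointly continuous in $(x,y,x',y')$, and it tends to infinity with $|x'|+|y'|$, locally uniformly in $(x,y)$. Hence there is an $\varepsilon>0$ such that $J\geq\varepsilon$ for all null pairs, even when $(x,y)$ is replaced by any point of a small neighbourhood. With probability tending to one, $(X_j,Y_j)/L$ lies in that neighbourhood.

On this event, take any null pair $(\mu',\nu')$, and put $h=(|X_j|-|\mu'|)_+/L$ and $w=\min\{1,\beta+h^2\}$. The left side of (\ref{eq-omni}) is at most
$$Q\big(L^2(w+\varepsilon)\big)=m^{-w-\varepsilon+o(1)}.$$
Projecting on the direction of $\mu'$, or on any direction if $\mu'=0$, gives $G_{\mu'}(|X_j|)\geq\bar\Phi(Lh)=m^{-h^2+o(1)}$. So the right side of (\ref{eq-omni}) is at least $m^{-w+o(1)}$. The $o(1)$ terms are uniform, because $h$ and $w$ are bounded. For large $m$, therefore, (\ref{eq-omni}) holds for all null pairs, and $M_m\to0$.

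\emph{Item 3.} Since $\rho_2^2>\beta$, we have $\kappa_0^2<\beta$. If $\rho_1^2\geq4/3$, then
$$(\rho_1^2-\rho_2^2)\kappa_0^2<(\rho_1^2-\beta)\beta\leq\rho_1^4/4\leq\rho_1^2(\rho_1^2-1),$$
so $\Gamma>0$. For $\beta=2/3$ and $\rho_2^2\downarrow\beta$, the quantity $\Gamma$ tends to $(\rho_1^2-\frac43)(\rho_1^2-\frac13)$, which is negative for $1<\rho_1^2<4/3$.

\end{document}
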